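# How far the window must widen when tiers are identified efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

The tier of a total Output Tier-based Strictly 2-Local function can be identified in quadratic time. We determine how much of this result survives at larger window sizes when the alphabets are part of the input. For an output alphabet $\Delta$ and any fixed $\gamma>0$, we find in polynomial time a tier whose window is within a factor $\gamma|\Delta|/\log|\Delta|+3$ of the least possible. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves a factor $o(|\Delta|/\log|\Delta|)$, even when given the target transducer. Almost all of this loss appears at window size 3. Under the same hypothesis, given a two-state function that has a tier with window 3, no polynomial-time algorithm can guarantee a window of $|\Delta|/(\log|\Delta|)^{\kappa\log\log|\Delta|}$, for some constant $\kappa$. Both lower bounds extend to learners whose characteristic samples can be constructed in polynomial time.

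## 1 Introduction

Many long-distance phonological processes become local once irrelevant segments are ignored. The Output Tier-based Strictly $k$-Local (OTSL$_k$) functions formalize this observation: what they write next depends on the past only through the last $k-1$ output symbols belonging to a designated *tier* (Burness and McMullin, 2019; Burness et al., 2021). A description of this kind is useful when the *window* $k$ is small, since the number of contexts grows exponentially with it.

For tier-based languages, the tier can be learned efficiently at any fixed window size (Jardine and McMullin, 2017; Lambert, 2021). For total functions, Burness and McMullin (2019) gave a tier learner for $k=2$, and Burness and McMullin (2021) reduced its runtime from quintic to quadratic. The latter paper names the restriction to $k=2$ as the main remaining obstacle. The function itself is not the difficulty, since OSTIA learns every total subsequential function in cubic time (Oncina et al., 1993). What is missing is its tier-based description.

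One might hope to remove the restriction by letting the learner use a somewhat wider window than the target needs. In this paper, we measure how much wider it must be. Throughout, functions are total, the alphabets are part of the input, and lower bounds assume the Exponential Time Hypothesis (ETH). We show that the best widening factor attainable in polynomial time has order exactly $|\Delta|/\log|\Delta|$ (Theorems 1 and 2). The functions behind this lower bound have large windows, so we also treat $k=3$ separately. There the best attainable window lies between $|\Delta|/(\log|\Delta|)^{O(\log\log|\Delta|)}$ and $O(|\Delta|/\log|\Delta|)$, even for transducers with two states (Theorems 1 and 3). Moving from $k=2$ to $k=3$ thus takes us from no widening to a window almost as long as the alphabet.

Our lower bounds pass through a variant of the Minimum Monotone Satisfying Assignment problem (Alekhnovich et al., 2001). For circuits of size $N$, that problem is NP-hard to approximate within $2^{\log^{1-o(1)}N}$ (Dinur and Safra, 2004), and hard within $N^{1/3-\varepsilon}$ under a planted-subgraph conjecture (Charikar et al., 2016). See Chlamtáč et al. (2023) for algorithms, and Guruswami et al. (2026) and Hirahara and Nanashima (2026) for recent work on variants. The two hardness factors just quoted are too small for our purposes, so we build the circuits directly. We borrow three ideas in doing so: amplifying gaps with dispersers (Umans, 1999), isolating solutions by hashing inside a monotone circuit (Marx, 2013), and composing monotone instances (Alekhnovich et al., 2001).

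Section 2 gives definitions and the results we cite. Section 3 presents the algorithm, and Section 4 proves the matching lower bound. Section 5 treats window size 3, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\lambda$ for the empty string and $[n]$ for $\{1,\dots,n\}$. Logarithms are binary, and $|\Delta|\ge2$. For $T\subseteq\Delta$, the projection $\mathtt{erase}_T(u)$ deletes from $u$ every symbol outside $T$. The string $\mathtt{suff}^{\mu}_T(u)$ consists of the last $\mu$ symbols of this projection, or all of it if it is shorter. When a set of symbols is used as a string, its members are listed in a fixed order.

For a total function $f:\Sigma^*\to\Delta^*$, let $f^p(w)$ be the longest common prefix of $f(w\Sigma^*)$. The *tails* of $w$ are the pairs $(y,v)$ with $f(wy)=f^p(w)v$. A subsequential function has a *canonical transducer* $\mathcal F$, which has written $f^p(w)$ after reading $w$, and in which two inputs reach the same state exactly when they have the same tails. Its size $|\mathcal F|$ counts states, transitions, output lengths and alphabet symbols.

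The transducers we construct write nothing at the word boundaries, so they satisfy $f^p=f$. They can be made canonical in polynomial time by merging equivalent states. Any transition we leave unspecified writes $\lambda$ and keeps the current state.

### 2.2 Tiers and windows

**Definition 1.** Tier, memory and window (after Burness and McMullin, 2019)
*Let $\mu\ge1$. A set $T\subseteq\Delta$ is a* tier *for $f$ with* memory *$\mu$, or* window *$\mu+1$, if $w_1$ and $w_2$ have the same tails whenever*
$$\mathtt{suff}^{\mu}_T(f^p(w_1))=\mathtt{suff}^{\mu}_T(f^p(w_2)).$$
*The function is OTSL$_k$ if it has a tier with window $k$. The least such $k\geq 2$ is written $k(f)$.*

A tier with memory $\mu$ also has every larger memory. If $X$ is not a tier with memory $K$, then two inputs with different tails share a suffix $z=\mathtt{suff}^K_X(f^p(w_1))=\mathtt{suff}^K_X(f^p(w_2))$. We call $z$ a *conflict* for $(X,K)$. Conflicts can be found with the classical pair-graph test for finite memory (see Kohavi, 1978).

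**Lemma 1.** Testing a tier
*In time polynomial in $|\mathcal F|$ and $K$, one can either confirm that $X$ is a tier with memory $K$ or return a conflict. Every tier has memory $O(|\mathcal F|^2)$.*

*Proof.* Ignore input labels and word-final outputs. Subdivide the transitions, including the one writing the initial output, so that each edge writes at most one symbol. Replace symbols outside $X$ by $\lambda$. The resulting graph has $N=O(|\mathcal F|)$ nodes, all reachable from the start.

Form a graph on pairs of nodes. A move of cost 0 follows a $\lambda$-edge in one coordinate, and a move of cost 1 follows edges with the same symbol in both. Call a pair of distinct states of $\mathcal F$ *bad*. Conflicts shorter than $K$ are the labels of paths of cost below $K$ from the start pair to a bad pair. Conflicts of length $K$ are the labels of paths of cost $K$ from any pair to a bad pair. Both can be found by graph search with a counter.

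A conflict shorter than $K$ rules out every memory. So does a path of cost $N^2$ to a bad pair, since it contains a cycle of positive cost that can be repeated. Hence every tier has memory $N^2$. □

### 2.3 Learners and transducers

A *characteristic sample* for a learner and a target is a set of input-output pairs such that the learner succeeds on every correct sample containing it. Call a learner *constructive* if it runs in polynomial time and a characteristic sample can be computed from $\mathcal F$ in polynomial time. The learner of Burness and McMullin (2021) is constructive, by their Definition 9.

**Remark 1.** *A constructive tier learner yields a polynomial-time algorithm on transducers: generate the sample and run the learner. Conversely, OSTIA identifies $\mathcal F$ in polynomial time and data (Oncina et al., 1993; de la Higuera, 2010). Following it with a polynomial-time algorithm on transducers therefore gives a tier learner using polynomial time and data.*

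We accordingly state our theorems for algorithms that receive $\mathcal F$. ETH asserts that, for some $\eta>0$, satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $O(2^{\eta n})$ (Impagliazzo and Paturi, 2001). We take such formulas to have between 1 and $O(n^3)$ clauses, and $n$ to be sufficiently large.

### 2.4 Circuits and hashing

A *monotone circuit* has AND and OR gates of any fan-in, with one gate as its output. An empty AND is true and an empty OR is false. Its size is its number of nodes and wires. A *formula* is a tree-shaped circuit whose leaves may repeat inputs. A circuit *accepts* a set $W$ of inputs if it outputs true when exactly those inputs are true.

**Definition 2.** Load
*A* blocked circuit *is a monotone circuit $C$ whose set of inputs is partitioned into* blocks. *The* load *of a set $W$ is the maximum of $|W\cap A|$ over blocks $A$. We write $\mathtt{load}(C)$ for the least load of an accepted set, or $\infty$ if there is none.*

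We use two published constructions.

**Fact 1** (Zuckerman, 2007). *For each integer $b\ge3$ there is $c_b\ge1$ with the following property. For all large $\ell$, with $q=2^\ell$, there are polynomial-time computable maps $E_1,\dots,E_D:\{0,1\}^{b\ell}\to\{0,1\}^{\ell}$, where $D\le c_b\ell$, such that for any sets $W_1,\dots,W_D$ of size at most $q/2$, fewer than $q^2$ strings $x$ satisfy $E_i(x)\in W_i$ for all $i$.*

These maps are Zuckerman's linear-degree strong extractor, with entropy rate $2/b$, output length half the entropy, and error $1/4$. If $q^2$ strings satisfied the condition, the event $E_i(x)\in W_i$ would have probability 1 for a random such $x$ and a random $i$. The extractor property bounds this probability by $3/4$.

**Fact 2** (Guruswami et al., 2009, Theorem 3.3). *Let $I$ be an irreducible polynomial of degree $n$ over a finite field $\mathbb F$, and let $h,m$ be positive integers. For $y\in\mathbb F$ and a polynomial $u$ of degree below $n$, put*
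$$\Gamma_y(u)=\big((u^{h^i}\bmod I)(y)\big)_{0\le i<m}.$$
*Every set $S$ of at most $h^m$ such polynomials satisfies*
$$\sum_{y}|\Gamma_y(S)|\ge\big(|\mathbb F|-(n-1)(h-1)m\big)|S|.$$

When $|\mathbb F|$ and $h$ are powers of two, each $\Gamma_y$ is additive (as noted by Cheraghchi, 2010), and $I$ can be found in polynomial time (Shoup, 1990).

Finally, for a prime $p$ and $t\in\mathbb F_p$, the *fingerprint* of a bit string $x$ is $\pi_t(x)=\sum_i x_it^{i-1}\in\mathbb F_p$. Two distinct strings of length $j$ have equal fingerprints for fewer than $j$ values of $t$.

## 3 Finding a tier with a wider window

### 3.1 Overview of the process

Like Burness and McMullin, we begin with the whole output alphabet and use conflicts to remove symbols. The following lemma says what a conflict reveals.

**Lemma 2.** Conflicts contain few tier symbols
*Let $T\subseteq X$ be a tier with memory $\mu$, and let $z$ be a conflict for $(X,K)$. Then $|z|=K$ and $|\mathtt{erase}_T(z)|<\mu$.*

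*Proof.* If $|z|<K$, the two outputs giving rise to $z$ have equal projections on $X$, and hence on $T$. If $|\mathtt{erase}_T(z)|\ge\mu$, their projections on $T$ share the last $\mu$ symbols. Either case would force equal tails. □

When $\mu=1$, every symbol of a conflict can be removed, which is why the case $k=2$ needs no search. For larger $\mu$, we learn only that most of a long conflict lies off the tier. We therefore sort the symbols by frequency, cut them into groups of $g$, and guess groups to remove. The grouping is modelled on linear grouping in bin packing (Fernandez de la Vega and Lueker, 1981).

**Algorithm 1:** $\mathtt{search}(X)$, with integer parameters $\mu,g\ge1$ and $K=3g\mu$

1. If $X$ is a tier with memory $K$, return $X$. Otherwise obtain a conflict $z$, and fail if $|z|<K$.
2. If some symbol $a$ occurs at least $\mu$ times in $z$, return $\mathtt{search}(X-\{a\})$.
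3. Sort $X$ by decreasing number of occurrences in $z$. Cut it into consecutive groups $G_1,\dots,G_r$ of size $g$, the last possibly smaller.
4. For each nonempty $J\subseteq[r-1]$ with $\max J<2|J|$, call $\mathtt{search}(X-\bigcup_{j\in J}G_j)$. Return the first tier found, and fail if there is none.

### 3.2 Proofs of correctness and efficiency

**Lemma 3.** Convergence
*If $X$ contains a tier $T$ with memory $\mu$, then $\mathtt{search}(X)$ returns a tier with memory $3g\mu$.*

*Proof.* By induction on $|X|$, it suffices to show that the call either returns at once or makes a recursive call on a superset of $T$. Lemma 2 handles steps 1 and 2, so suppose step 3 is reached.

Let $h_i$ be the largest number of occurrences in $z$ of a symbol of $G_i$, and put $h_{r+1}=0$. Since $3g\mu=|z|\le g\sum_i h_i$ and $h_1<\mu$, we have $\sum_{i\ge2}h_i>2\mu$.

Let $\tau_i$ count the groups among $G_1,\dots,G_i$ that meet $T$. Every symbol of $G_i$ occurs at least $h_{i+1}$ times. If $\tau_i\ge i/2$ for all $i<r$, summation by parts gives
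$$|\mathtt{erase}_T(z)|\ge\sum_{i=1}^{r-1}(\tau_i-\tau_{i-1})h_{i+1}=\sum_{i=1}^{r-1}\tau_i(h_{i+1}-h_{i+2})\ge\frac12\sum_{i=2}^{r}h_i>\mu,$$
contrary to Lemma 2. So for some $i<r$, more than half of the first $i$ groups miss $T$. Their indices form a set $J$ tried in step 4. □

**Lemma 4.** Size of the search
*The recursion tree of $\mathtt{search}(X)$ has depth at most $|X|$ and at most $8^{|X|/g}$ leaves.*

*Proof.* Every recursive call removes a symbol. In step 4, at most $4^j$ sets $J$ have size $j$, and each removes $jg$ symbols. By induction these calls contribute at most $\sum_{j\ge1}4^j8^{|X|/g-j}=8^{|X|/g}$ leaves. The other cases are immediate. □

**Theorem 1.** *For every $\gamma>0$ there is a polynomial-time algorithm that, given the canonical transducer of a total function $f$ that has a tier, returns a tier with window at most $(\gamma|\Delta|/\log|\Delta|+3)\,k(f)$.*

*Proof.* Put $g=\lceil\gamma|\Delta|/(3\log|\Delta|)\rceil$ and run $\mathtt{search}(\Delta)$ for $\mu=1,2,\dots$. By Lemma 3, it succeeds no later than $\mu=k(f)-1$, with window at most $3g\,k(f)$. By Lemmata 1 and 4, there are $O(|\mathcal F|^2)$ runs, each making at most $(|\Delta|+1)|\Delta|^{9/\gamma}$ polynomial-time tests. □

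## 4 Showing that the widening is necessary

### 4.1 Turning a formula into a function

To match Theorem 1, we must spend very few output symbols. The next construction keeps the structure of a formula in the states, so that only its inputs need symbols of their own.

**Lemma 5.** Formulas as tier conditions
*From a blocked formula $\Phi$ with inputs $V$, one can compute in polynomial time an integer $M\geq 2$ and a transducer for a total function with $|\Delta|=|V|+2$ such that:*

1. *if $\mathtt{load}(\Phi)\le1$, there is a tier with memory $2M$;*
2. *if there is a tier with memory $\mu$, then $\mu>M\cdot\mathtt{load}(\Phi)$.*

*Proof.* Convert $\Phi$ into an acyclic graph with a source and a sink. An input becomes an edge labelled by that input, and the constant false becomes an unlabelled edge. AND becomes parallel composition, and OR becomes series composition. Constants true are simplified away first; if $\Phi$ itself simplifies to true, take no edges. By induction, $\Phi$ accepts $W$ exactly when every source-to-sink path has a label in $W$.

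Identify the source and sink. Let $m\ge1$ be the larger of the numbers of edges and vertices, and number the vertices within $[m]$, giving the identified vertex the number 1. Put
$$M=m^2+3m+6,\qquad \Delta=V\cup\{\#,\diamond\},\qquad \langle u\rangle=\#\diamond^u\#.$$
The states are pairs $(i,u)$ of a *track* $i\in\{0,1\}$ and a vertex $u$. The initial state is $(0,1)$. There are three kinds of input letter.

- Each edge from $u$ to $v$ has a letter leading from $(i,u)$ to $(i,v)$. On track 0 it writes $\langle v\rangle$. On track 1 it writes the edge's label, if any, and then $\langle v\rangle$.
- The letter $\sigma$ leads from $(0,1)$ to $(1,1)$ and writes $\langle m+1\rangle\langle1\rangle$.
- Each block $A$ has a letter $\sigma_A$ that loops at $(0,1)$ writing $A^M\langle1\rangle$, and loops at $(1,1)$ writing $\langle m+1\rangle A^M\langle1\rangle$.

For part 1, let $W$ be accepted with load at most 1, and put $T=W\cup\{\#,\diamond\}$. We recover the state from the last $2M$ tier symbols. If there are none, the state is initial. Otherwise the output ends with $\langle u\rangle$ for the current vertex $u$.

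To recover the track, call the factors $\diamond^{m+1}$ and $\#a\#$, for $a\in W$, *signals*. A run ending on track 0 has never left it. Its projection contains no signal, because symbols of $W$ appear there only in runs of length $M$.

For a run ending on track 1, consider the last transition that wrote $\langle m+1\rangle$ or an edge label in $W$. Its projected output contains a signal, counting the preceding $\#$ in the second case, and this stretch has length at most $M+m+6$. All later output comes from edges with no label in $W$. These edges form an acyclic graph, since $W$ meets every source-to-sink path. So at most $m$ of them follow, writing at most $m(m+2)$ tier symbols. The last $2M$ tier symbols therefore contain a signal, and the track is determined.

For part 2, let $X$ be a tier with memory $\mu$. The states $(0,1)$ and $(1,1)$ have different tails, since they write different strings on $\sigma$. Comparing the inputs $\lambda$ and $\sigma$ shows that $X$ contains $\#$ or $\diamond$, so every $\langle u\rangle$ has a nonempty projection.

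If a source-to-sink path $\rho$ had no label in $X$, the inputs $\rho^\mu$ and $\sigma\rho^\mu$ would give a conflict. Hence $\Phi$ accepts $X\cap V$. For each block $A$, the projected outputs of $\sigma_A$ and $\sigma\sigma_A$ share a suffix of length at least $M|X\cap A|$. Hence $\mu>M|X\cap A|$. □

### 4.2 Building the formula

We encode each part of a truth assignment using Fact 1. A set of small load leaves few candidates for each part, and a fingerprint then selects at most one of them. The selection step adapts the hashing argument of Marx (2013).

**Lemma 6.** A gap with few blocks
*Fix $b\ge3$. Let $\varphi$ be a 3-CNF formula with $n=b^2\ell$ variables, where $\ell$ is large, and put $q=2^\ell$. In time $q^{O(b)}$, with an absolute constant in the exponent, one can build a blocked formula $\Phi$ with at most $bc_b\ell$ blocks, each of size $q$. Its load is at most 1 if $\varphi$ is satisfiable, and exceeds $q/2$ otherwise.*

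*Proof.* Divide the variables into $b$ parts of size $b\ell$, and take $E_1,\dots,E_D$ from Fact 1. The inputs are the triples $(j,i,z)\in[b]\times[D]\times\{0,1\}^\ell$, with one block for each pair $(j,i)$. Choose a prime $p$ between $q^5/2$ and $q^5$, and put
$$\Phi=\bigwedge_{t\in\mathbb F_p}\ \bigvee_{v\in\mathbb F_p^b}\ \bigwedge_{\text{clauses }c}\ \bigvee_{(j,x)}\ \bigwedge_{i\in[D]}(j,i,E_i(x)).$$
Here $(j,x)$ ranges over the pairs in which $x$ is an assignment to part $j$ that makes a literal of $c$ true and has $\pi_t(x)=v_j$. The size and construction time are $p^{b+1}q^b\,\mathrm{poly}(n)=q^{O(b)}$.

If $(x_1,\dots,x_b)$ satisfies $\varphi$, the set of all triples $(j,i,E_i(x_j))$ has load 1. It is accepted, as we see by choosing $v_j=\pi_t(x_j)$ for each $t$.

Conversely, suppose $\Phi$ accepts a set $W$ of load at most $q/2$. Let $P_j$ contain the strings $x$ with $(j,i,E_i(x))\in W$ for all $i$. Fact 1 gives $|P_j|<q^2$. Fewer than $b^2\ell q^4<p$ values of $t$ cause a collision within some $P_j$, so some $\pi_t$ is injective on each of them. Take a vector $v$ witnessing acceptance for this $t$. Each $P_j$ has at most one member with fingerprint $v_j$, and every clause is satisfied by one of these members. They assign disjoint sets of variables, so $\varphi$ is satisfiable. □

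**Theorem 2.** *Assume ETH. For every $d\ge1$ there is $\gamma>0$ such that no algorithm running in time $O(|\mathcal F|^d)$ returns a tier with window at most $(\gamma|\Delta|/\log|\Delta|)\,k(f)$ for every total $f$ that has a tier and a sufficiently large output alphabet. In particular, no polynomial-time algorithm or constructive learner achieves a factor $o(|\Delta|/\log|\Delta|)$.*

*Proof.* Fix $b$, put $\gamma=1/(12bc_b)$, and suppose such an algorithm exists. Pad $\varphi$ to $b^2\ell$ variables and apply Lemmata 6 and 5. Since $q\le|\Delta|\le bc_b\ell q+2$, we have $\gamma|\Delta|/\log|\Delta|\le q/6$.

If $\varphi$ is satisfiable, then $k(f)\le2M+1\le3M$, and the algorithm returns a tier with window at most $Mq/2$. If $\varphi$ is unsatisfiable, no such tier exists. We can therefore decide satisfiability by running the algorithm up to its time bound and testing its answer with Lemma 1. This takes time $q^{O(bd)}=2^{O(dn/b)}$, with absolute constants in the exponents. For $b$ large enough in terms of $d$, this contradicts ETH. The claim about learners follows from Remark 1. □

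## 5 Moving from window 2 to window 3

### 5.1 Turning a circuit into a two-state function

Lemma 5 uses a long window to observe a whole path. To bring the window down to 3, we instead give every gate and wire its own output symbol.

**Lemma 7.** Circuits as tier conditions
*From a blocked circuit $C$ of size $N$ with at least one block, one can compute in polynomial time a two-state transducer for a total function with $|\Delta|=N+1$ such that:*

1. *if $\mathtt{load}(C)\le1$, the function is OTSL$_3$;*
2. *if there is a tier with memory $\mu$, then $\mu>\mathtt{load}(C)$.*

*Proof.* Let $V$ be the set of inputs and $r$ the output gate. The alphabet $\Delta$ consists of the nodes, the wires and $\#$. Put $\chi(a)=0$ for nodes and $\chi(a)=1$ for all other symbols. We introduce *rules* $(a,R)$, with $a\in\Delta$ and $R\subseteq\Delta$:

- an AND gate $a$ has a rule $(a,\{e\})$ for each incoming wire $e$;
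- an OR gate $a$ has one rule, with $R$ its set of incoming wires;
- a wire $e$ leaving the node $u$ has the rule $(e,\{u\})$.

In each rule, $\chi$ takes the value $1-\chi(a)$ on all of $R$. Call $X$ *closed* if $a\in X$ implies $R\cap X\ne\emptyset$ for every rule. If $X$ is closed and contains $r$, induction along the circuit shows that $C$ accepts $X\cap V$. Conversely, if $C$ accepts $W$, the true nodes and the wires leaving them form a closed set that contains $r$ and meets $V$ in $W$.

The states are 0 and 1, with 0 initial. There are three kinds of input letter.

- Each $a\in\Delta$ is a letter that loops at state $\chi(a)$, writing $a$. If $a\in\{r,\#\}$, it also leads from the other state to $\chi(a)$, writing $a$.
- Each rule $(a,R)$ has a letter that loops at state $1-\chi(a)$, writing $aR$.
- Each block $A$ has a letter that loops at state 1, writing $\#A$.

The block letters show that the two states have different tails.

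For part 1, take a closed set containing $r$ and at most one member of each block, and add $\#$ to obtain $T$. Every change of state writes a tier symbol. So an empty projection means state 0, and otherwise the state is the target of the transition that wrote the last tier symbol $y$.

For a letter of the first kind, that target is $\chi(y)$. For a rule letter, closure gives $y\in R$, and the target is again $\chi(y)$. For a block letter, the target is 1, and either $y=\#$ or the projection ends in $\#y$ with $y\in V$. The state is thus $\chi(y)$ unless the projection ends in $\#y$ with $y\in V$. Whenever it does end that way, the state is 1, because $\#$ is written only on transitions into state 1 and leaving that state writes $r$. Hence $T$ has memory 2.

For part 2, let $X$ be a tier with memory $\mu$. The inputs $\#$ and $\#r$ show that $r\in X$. Suppose a rule has $a\in X$ and $R\cap X=\emptyset$. Repeating the letter $a$ in state $\chi(a)$, or the rule letter in the other state, produces projections ending in $a^\mu$, a conflict. So $X$ is closed, and $C$ accepts $X\cap V$. Finally, for each block $A$, the output $A$ can be produced ending in state 0, and $\#\#A$ ending in state 1. Hence $\mu>|X\cap A|$. □

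For example, let $r$ be the OR of two inputs in a single block. Each input, together with its wire, $r$ and $\#$, forms a tier with window 3. The union of these two tiers does not have window 3.

### 5.2 Building circuits at every scale

Since gates now count toward $|\Delta|$, we need circuits whose load, for unsatisfiable $\varphi$, is close to their entire size. We first construct circuits of size polynomial in the block size $q$, even when $q$ is as small as the number of variables. They check an assignment one prefix at a time.

**Lemma 8.** A gap at every scale
*There is an integer $c\geq2$ with the following property. Given a 3-CNF formula $\varphi$ with $n$ variables and $q=2^\ell$, where $\log n\le\ell\le n$, one can build in time $q^{O(1)}$ a blocked circuit of size at most $q^c$ with at most $n^c$ blocks, each of size $q$. Its load is at most 1 if $\varphi$ is satisfiable, and exceeds $q/2$ otherwise.*

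*Proof.* Let $h$ be the power of two with $n\le h<2n$. Apply Fact 2 with $|\mathbb F|=h^4$ and $m=\lceil(2\ell+1)/\log h\rceil$, viewing a bit string $x$ of length at most $n$ as the polynomial $\sum_i x_iZ^{i-1}$. Values of $\Gamma_y$ occupy $4m\log h\le16\ell$ bits, and we pad them to that length. Since $(n-1)(h-1)m\le h^4/2$ and $2q^2\le h^m$, we have:

$(*)$ any $2q^2$ strings of the same length have at least $q^2$ images under some $\Gamma_y$.

Take $E_1,\dots,E_D$ from Fact 1 with $b=16$. The inputs are the tuples $(j,y,i,z)\in[n]\times\mathbb F\times[D]\times\{0,1\}^\ell$, with one block for each triple $(j,y,i)$.

A *test* $e$ is an element $y\in\mathbb F$ or a clause of $\varphi$. It gives each assignment prefix $x$ a value $e(x)$. For $e=y$, this is $\Gamma_y(x)$. For a clause, it is 1 if $x$ makes one of its literals true, and 0 otherwise. In both cases there are easily computed update maps with $e(x\beta)=\delta_{e,j}(e(x),\beta)$ for $|x|=j-1$ and $\beta\in\{0,1\}$. In the first case this follows from additivity.

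For $e=y$, let $\mathrm{ok}(j,e,s)=\bigwedge_i(j,y,i,E_i(s))$. For a clause, let $\mathrm{ok}(j,e,s)$ be false if $j=n$ and $s=0$, and true otherwise.

Choose a prime $p$ with $8n^2q^4<p\le16n^2q^4$. We define gates for all $t,v\in\mathbb F_p$, tests $e$ and test values $s$. Let $Y_0(t,v,e,s)$ be true exactly when $v=0$ and $s=e(\lambda)$. For $j\in[n]$, put
$$
\begin{aligned}
U_j(t,v,e,s)&=\bigvee_{(s',\beta):\,\delta_{e,j}(s',\beta)=s}Y_{j-1}(t,v-\beta t^{j-1},e,s'),\\
H_j(t,v)&=\bigwedge_e\bigvee_s\big(U_j(t,v,e,s)\wedge\mathrm{ok}(j,e,s)\big),\\
Y_j(t,v,e,s)&=U_j(t,v,e,s)\wedge H_j(t,v).
\end{aligned}
$$
The output is $\bigwedge_t\bigvee_vH_n(t,v)$. There are $n^{O(1)}$ blocks and tests, each test has at most $q^{16}$ values, and $n\le q$. The size and construction time are therefore $q^{O(1)}$.

Suppose $x$ satisfies $\varphi$, and let $x^j$ be its prefix of length $j$. Choose the inputs $(j,y,i,E_i(\Gamma_y(x^j)))$, one per block. By induction on $j$, the gates $H_j(t,\pi_t(x^j))$ and $Y_j(t,\pi_t(x^j),e,e(x^j))$ are true for all $t$ and $e$. The circuit accepts.

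Conversely, suppose it accepts a set of load at most $q/2$. Put $P_0=\{\lambda\}$ and $P'_j=P_{j-1}\{0,1\}$. Let $P_j$ contain those $x\in P'_j$ for which $\mathrm{ok}(j,e,e(x))$ is true for every test $e$. Fact 1 gives $|\Gamma_y(P_j)|<q^2$ for all $y$, so $(*)$ gives $|P_j|<2q^2$. Thus every $P'_j$ has at most $4q^2$ members, and fewer than $8n^2q^4$ values of $t$ cause a collision within some $P'_j$. Fix a value $t$ that causes none.

We claim that if $Y_j(t,v,e,s)$ is true, then some $x\in P_j$ has $\pi_t(x)=v$ and $e(x)=s$. This holds for $j=0$. If it holds for $j-1$, then a true gate $U_j(t,v,e,s)$ yields such a string in $P'_j$. When $H_j(t,v)$ is true, each test $e$ therefore has a string $x_e\in P'_j$ with fingerprint $v$ for which $\mathrm{ok}(j,e,e(x_e))$ is true. By the choice of $t$, these strings coincide. So the unique member of $P'_j$ with fingerprint $v$ lies in $P_j$, which proves the claim for $j$.

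Some $H_n(t,v)$ is true, so the same argument shows that $P_n$ is nonempty. Its members satisfy every clause. □

### 5.3 Stacking the circuits

A circuit from Lemma 8 has many more gates than inputs. We offset this by placing smaller circuits beneath it. The scales shrink quickly enough that only logarithmically many layers are needed.

**Lemma 9.** Load close to size
*From a 3-CNF formula $\varphi$ with $n$ variables, one can build in time $2^{O(\sqrt n)}$ a blocked circuit of size $N\ge2^{\sqrt n}$. Its load is at most 1 if $\varphi$ is satisfiable, and at least $N/2^{O(\log^2n)}$ otherwise.*

*Proof.* Form $C\circ C'$ by replacing each input of $C$ with its own copy of $C'$. Its inputs are pairs of inputs, and we take its blocks to be the products $A\times A'$ of blocks. If both circuits have load at most 1, so does $C\circ C'$, by taking a product of accepted sets. Moreover, if $C'$ has $B$ blocks, then
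$$\mathtt{load}(C\circ C')\ge\mathtt{load}(C)\,\mathtt{load}(C')/B.\tag{1}$$
Indeed, an accepted set makes at least $\mathtt{load}(C)$ copies true within some block $A$. Each of those copies has a block with at least $\mathtt{load}(C')$ chosen inputs, and at least a $1/B$ fraction of them use the same block $A'$.

With $c$ from Lemma 8, define
$$s_0=0,\qquad \ell_i=\max\{\lceil\log n\rceil,\lfloor s_{i-1}/c\rfloor\},\qquad s_i=s_{i-1}+\ell_i.$$
Stop at the first $w$ with $s_w\ge\sqrt n$. Then $s_w\le2\sqrt n$, and $w=O(\log n)$ because $\ell_i\ge s_{i-1}/(2c)$. Let $C_i$ be the circuit of Lemma 8 for $\ell_i$, and put $C=(\cdots(C_w\circ C_{w-1})\cdots)\circ C_1$.

There are at most $n^{cw}2^{s_w-s_i}$ copies of $C_i$, each of size at most $2^{c\ell_i}\le(2n)^c2^{s_i}$. Also, $C$ has at least $2^{s_w}$ inputs. Hence
$$2^{s_w}\le N\le2^{s_w+O(\log^2n)}.$$
If $\varphi$ is satisfiable, $C$ has load at most 1. Otherwise, repeated use of (1) gives $\mathtt{load}(C)\ge2^{s_w}/(2n^c)^w\ge N/2^{O(\log^2n)}$. □

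**Theorem 3.** *Assume ETH. There is a constant $\kappa$ such that no polynomial-time algorithm or constructive learner returns a tier with window at most*
$$|\Delta|/(\log|\Delta|)^{\kappa\log\log|\Delta|}$$
*for every total two-state OTSL$_3$ function with a sufficiently large output alphabet.*

*Proof.* Apply Lemmata 9 and 7 to $\varphi$. If $\varphi$ is satisfiable, the resulting function is OTSL$_3$. Otherwise every tier needs a window above $|\Delta|/2^{O(\log^2n)}$. Since $\log n\le2\log\log|\Delta|$, this exceeds the stated bound for a suitable absolute constant $\kappa$. Running the algorithm up to its time bound and testing its answer with Lemma 1 would decide satisfiability in time $2^{O(\sqrt n)}$, contradicting ETH. Remark 1 covers learners. □

## 6 Discussion and conclusion

The learner of Burness and McMullin (2021) finds a tier without enlarging the window. Under ETH, no constructive learner can retain this guarantee, even approximately, for any fixed $k\ge3$. The obstacle does not lie in estimating the prefix function or discovering the states. The functions of Theorem 3 equal their own prefix functions and have two states, and the lower bound holds when the transducer is supplied. At the same time, the strategy of removing symbols from the full alphabet remains as good as any other: with the branching of Algorithm 1, it attains the optimal order $|\Delta|/\log|\Delta|$ for the widening factor.

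Several questions remain. First, for fixed $k\ge3$ our bounds differ by a factor of $(\log|\Delta|)^{O(\log\log|\Delta|)}$. They match in order only when $k(f)$ may grow. Second, the lower bounds do not cover learners whose characteristic samples are hard to construct, since such a sample could encode a good tier. Finally, the hard functions use large alphabets and write long strings on single transitions. A growing output alphabet is unavoidable, as all $2^{|\Delta|}$ candidate tiers can be tested with Lemma 1. We do not know whether long outputs are also necessary. Phonological processes typically insert little material at a time, so a bound on output length is a natural setting in which to look for a better learner.
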